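# The Cost of Consistency in Estimating Word Associations from Sketches

Claude

*Autonomous unpublished manuscript*

*About $k$ sampled document IDs per word are enough to estimate the co-occurrence count $a$ of two words, with frequencies $f_1$ and $f_2$, to mean square error $a\max(f_1,f_2)/k$. Such estimates can contradict one another. Call a sketching scheme consistent if, for any set of words, the pairwise estimates and the true frequencies are the margins of a nonnegative contingency table (the cell containing none of the words is left free). We determine the space that a consistent scheme needs to keep this accuracy on all inputs, when each estimate reads only the sketches of its two words.*

*As $k$ and $D/f$ grow, the optimal sketch for words occurring in $f$ of $D$ documents keeps a fraction $\max\{0,\,1-e\ln f/(2\sqrt k)\}+o(1)$ of the bits of the postings. One scheme attains this at all frequencies. For $e^{2\sqrt k/e}\le f\le D/2$, the optimal size is $e^{2\sqrt k/e+O(\log k)}\log(D/f)$ bits. In large enough collections, consistency among four words already forces size exponential in $\sqrt k$, even if the sketches are built with knowledge of the whole corpus.*

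## 1 Introduction

Li and Church (2005) estimate contingency tables from short samples of postings lists. Their method lets every word have its own sampling rate, so that a rare word is kept in full while a frequent word is sampled sparsely. They also ask that estimates be consistent, and they exhibit a search engine whose hit count rises when a term is added to the query.

For contingency tables, the natural form of this request is that tables agree where they overlap. Summing two words out of an estimated four-way table should give the table reported for the other two. This is stronger than monotonicity of hit counts. Li and Church do not claim it for their estimator, which chooses a sample size and maximizes a likelihood separately for each query.

We show that no estimator, applied to any small per-word sketch, can add this property and keep their accuracy. The obstacle is the range of word frequencies. A sketch of a frequent word $T$ is expected to say almost nothing about a very rare word. But a rare word can be joined to $T$ by a chain of words, each a constant factor more frequent than the last. Neighbors in the chain must be compared accurately, and consistency carries information along the chain. By following many chains, one can read the postings of $T$ out of its sketch.

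### 1.1 An Example: Ten Million Postings

Li and Church suggest that a sampling rate of $10^{-4}$ may be adequate for an ordinary word on the Web, with about $10^7$ postings. This corresponds to $k=1000$. Table 1 shows what happens when consistency is added to a worst-case guarantee of that accuracy. Consistency among twelve words raises the rate from $10^{-4}$ to more than one quarter.

**Table 1.** Storage for words of frequency $f=10^7$. The first row is the expected number of IDs kept by sampling. The other rows are lower bounds from Theorem 1(b), counting $\log_2\lfloor D/f\rfloor$ bits as one ID.

| Consistency required | $k=1{,}000$ | $k=10{,}000$ |
|---|---|---|
| None | 1,000 | 10,000 |
| Among four words | > 63,000 | > 5,500,000 |
| Among twelve words | > 2,500,000 | > 7,600,000 |

### 1.2 Sketching, Accuracy and Consistency

A postings list is a nonempty set $P\subseteq\{1,\dots,D\}$, with frequency $f=|P|$. A *scheme* uses a shared random seed $\omega$ to map each list to a sketch $K(P)$. The sketch is a string in a prefix-free code, which may depend on $\omega$ and $f$. It need not be a sample. We write $s(f)$ for its expected length in bits, maximized over lists of frequency $f$.

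The estimate $\hat a(P_1,P_2)$ of $a=|P_1\cap P_2|$ is any function of the two sketches, the two frequencies and the seed. Running time is unrestricted.

A scheme is **$k$-accurate** if, for all lists $P_1,P_2$,

$$\mathrm E(\hat a-a)^2\le \frac{a\,\max(f_1,f_2)}{k}.\tag{1}$$

For comparison, the approximate variance given by Li and Church (2005, Equation 8) for sketches of $k$ IDs is

$$\frac{\max(f_1,f_2)/k-1}{\frac1a+\frac1{f_1-a}+\frac1{f_2-a}+\frac1{D-f_1-f_2+a}},$$

which is at most the right side of (1). Under (1), disjoint lists receive the estimate zero with probability one. Section 7 treats a weaker requirement that does not have this feature.

A scheme is **$m$-way consistent** if the following holds with probability one for any lists $P_1,\dots,P_m$, repetitions allowed. There are sets $\hat P_1,\dots,\hat P_m$ in some measure space with

$$\mu(\hat P_i)=f_i,\qquad \mu(\hat P_i\cap\hat P_j)=\hat a(P_i,P_j)\quad(i\ne j).\tag{2}$$

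Equivalently, these numbers are the margins of an $m$-way table with nonnegative real cells. The scheme does not have to find the table. It is **consistent** if it is $m$-way consistent for every $m$.

The definition places no condition on the cell containing none of the words. If that cell is filled in to make the total $D$, it is nonnegative whenever $\sum_i f_i\le D$. Requiring it to be nonnegative for every query would rule out compression altogether. Indeed, the sets representing the $D$ one-document lists would then partition the space. By (1) and (2), $\hat a(\{j\},P)$ would equal 1 for $j\in P$ and 0 otherwise.

## 2 Earlier Work

Sampling postings with a shared random order goes back at least to Broder (1997). Cohen and Kaplan (2009), Dasgupta et al. (2016) and Ting (2016) developed estimators for such samples. Daliri et al. (2024) proved variance bounds of the form (1), up to a factor of two, for general vectors. Pagh, Stöckel and Woodruff (2014) proved a space lower bound for arbitrary intersection sketches; in our notation it is linear in $k$. Without consistency, sampling shows that no substantially larger bound is possible.

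Consistency has been studied in query optimization (Markl et al., 2007) and in private data release (Barak et al., 2007). Those methods process a whole collection of statistics together. Here the estimate for a pair is fixed by two sketches and must remain valid whatever other words are queried. The arrays satisfying (2) form the correlation cone, which is linearly equivalent to the cone of $\ell_1$ metrics (Deza and Laurent, 1997). Charikar (2002) used the triangle inequality to rule out locality sensitive hashing for certain similarity measures.

The closest published results we know concern dimension reduction in $\ell_1$. Brinkman and Charikar (2005) obtained dimension lower bounds from recursively constructed point sets, and Regev (2013) gave a proof by entropy. Our argument is also recursive and ends with entropy. Their bounds, however, concern the dimension of a single target space. In our setting that dimension is unrestricted, and under four-way consistency a common target space need not exist.

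Li, Woodruff and Yasuda (2021) constructed oblivious linear maps into $\ell_1$ whose dimension is exponential in the inverse accuracy. Our construction borrows the randomly shifted geometric sampling rates used there and in earlier streaming algorithms (Indyk and Woodruff, 2005). The sharp constant in our lower bound uses the circle lemma from Katona's (1972) proof of the Erdős–Ko–Rado theorem.

## 3 The Sampling Rate of a Consistent Sketch

Throughout, $(y)_+=\max(y,0)$ and

$$L=\frac{2\sqrt k}{e}.$$

**Theorem 1.** *Consider a $k$-accurate scheme and a frequency $1\le f\le D$.*

*(a) If the scheme is consistent, then for every integer $1\le n\le f$,*

$$s(f)\ge\Big(1-\frac{\ln n+4}{L}\Big)\,n\,\log_2\lfloor D/f\rfloor.$$

*(b) If it is $(r+2)$-way consistent for an integer $r\ge2$, then for every integer $J\ge0$ with $r^J\le f$,*

$$s(f)\ge\Big(1-\frac{\sqrt2+J\sqrt r}{\sqrt k}\Big)\,r^J\log_2\lfloor D/f\rfloor.$$

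**Theorem 2.** *For every $k\ge64$ and every $D$, there is a consistent, $k$-accurate scheme in which a word of frequency $f$ keeps each posting with probability $\rho(f)$, where*

$$\rho(f)\le\Big(1-\frac{\ln f}{L}\Big)_++\frac{2\ln k+5}{L},\qquad f\rho(f)\le\frac{k^2e^{L+4}}{L},$$

$$s(f)\le f\rho(f)\log_2(2eD/f)+2.$$

*The scheme also computes a table for any $m$ words from their $m$ sketches. These tables agree on shared words, and every cell involving at least one word is nonnegative. The estimate of $x=|P_1\cap\dots\cap P_m|$ has root mean square error at most $(1+\sqrt{m/k})\sqrt{x\max_i f_i/k}$.*

Let $s^*(f)$ be the infimum of $s(f)$ over consistent, $k$-accurate schemes.

**Corollary 3.** *As $k\to\infty$ and $D/f\to\infty$, uniformly in $f$,*

$$\frac{s^*(f)}{f\log_2(D/f)}=\Big(1-\frac{e\ln f}{2\sqrt k}\Big)_++o(1).\tag{3}$$

*For $k\ge64$ and $e^L\le f\le D/2$,*

$$s^*(f)=\exp\Big(\frac{2\sqrt k}{e}+O(\log k)\Big)\log_2(D/f).\tag{4}$$

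The denominator in (3) is asymptotically the cost of storing the whole list, so (3) is the optimal sampling rate. It decreases linearly in $\ln f$, whereas rate $k/f$ suffices without consistency.

We prove Theorem 1 in Section 5, and Theorem 2 and the corollary in Section 6. Section 7 shows that exponential growth persists under much weaker assumptions.

## 4 Baseline Schemes

Give each document $j$ an independent uniform number $u_j\in[0,1]$.

**A rate for each word.** Keep $j\in P$ when $u_j\le\min(1,k/f)$. This is the threshold version of the Li–Church sketch, and it stores at most $k$ IDs on average. A document common to two lists appears in both sketches with probability $p=\min(1,k/\max(f_1,f_2))$. Dividing the number of such documents by $p$ gives an unbiased estimate with variance $a(1/p-1)$. The scheme is therefore $k$-accurate, but different pairs are measured on different samples.

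**One rate for all words.** Keep $j\in P$ when $u_j\le p$, for a fixed $p$. All estimates now come from one weighted corpus, although its margins are only approximate. For two words occurring in the same single document, (1) requires $1/p-1\le1/k$. Almost everything must be stored.

The scheme in Section 6 combines these baselines. Each document uses one rate across a long, randomly placed range of frequencies.

## 5 The Lower Bound

### 5.1 One Step Down in Frequency

The ratio $\hat a(A,T)/|A|$ is the estimated fraction of $A$ that lies in $T$. We first show that, on average, it cannot drop much when $A$ is replaced by a subset.

**Lemma 4.** *Let $A$ and $T$ be lists, and let $B_1,\dots,B_r\subseteq A$ each have size $\lambda|A|$. Suppose that every pairwise intersecting subfamily of the $B_i$ has at most $\lambda r$ members. For a $k$-accurate, $(r+2)$-way consistent scheme,*

$$\frac1r\sum_{i=1}^r\frac{\mathrm E\,\hat a(B_i,T)}{|B_i|}\ \ge\ \frac{\mathrm E\,\hat a(A,T)}{|A|}-\frac1{\sqrt{\lambda k}}.\tag{5}$$

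*Proof.* Take sets $\hat A,\hat T,\hat B_1,\dots,\hat B_r$ as in (2), and let $N=\sum_i\mathbf 1_{\hat B_i}$. If $B_i$ and $B_j$ are disjoint, then (1) gives $\mu(\hat B_i\cap\hat B_j)=0$ with probability one. Thus, outside a null set, the indices covering a point form a pairwise intersecting family. Hence $N\le\lambda r$ almost everywhere, and

$$
\begin{aligned}
\lambda r\,\hat a(A,T)-\sum_i\hat a(B_i,T)
&\le\int_{\hat A\cap\hat T}(\lambda r-N)\,d\mu\\
&\le\int_{\hat A}(\lambda r-N)\,d\mu
=\sum_i\big(|B_i|-\hat a(A,B_i)\big).
\end{aligned}
$$

By (1), each term in the last sum has expectation at most $\sqrt{|B_i||A|/k}=|B_i|/\sqrt{\lambda k}$. Take expectations and divide by $\lambda r|A|$. ∎

The loss in (5) does not depend on $|T|$. This is the gain from consistency: accuracy alone would allow $\hat a(B_i,T)=0$ as soon as $|B_i|\le|T|/k$.

We apply the lemma to two families.

*Partitions.* If $B_1,\dots,B_r$ partition $A$ into equal parts, the hypothesis holds with $\lambda=1/r$.

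*Arcs.* Divide $A$ into $r$ equal blocks and arrange them on a circle. Let the $B_i$ be the $r$ arcs of $b$ consecutive blocks, where $2b\le r$. The hypothesis holds with $\lambda=b/r$, by the following argument of Katona (1972). Fix one arc of a pairwise intersecting family. Every other member starts or ends at one of the $b-1$ gaps inside that arc. The arc starting at a gap and the arc ending there are disjoint, because $2b\le r$. So the family has at most $b$ members.

### 5.2 Reading the Postings from the Sketch

**Lemma 5.** *Let $n\le f\le D$, and let $n=n_0,n_1,\dots,n_J=1$ be integers with $n_j\le n_{j-1}/2$. Put*

$$\alpha=1-\frac1{\sqrt k}\Big(\sqrt2+\sum_{j=1}^J\sqrt{n_{j-1}/n_j}\Big).$$

*Every consistent, $k$-accurate scheme has $s(f)\ge\alpha n\log_2\lfloor D/f\rfloor$. If all ratios $n_{j-1}/n_j$ equal an integer $r\ge2$, then $(r+2)$-way consistency suffices.*

*Proof.* Let $q=\lfloor D/f\rfloor$ and $w=\lfloor f/n\rfloor$, so that $f/2\le nw\le f$. Choose a set $R$ of $f-nw$ documents. Outside it, choose disjoint blocks $S_{i,c}$ of $w$ documents each, for $1\le i\le n$ and $1\le c\le q$. This uses $f+(q-1)nw\le D$ documents.

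Draw $z$ uniformly from $\{1,\dots,q\}^n$, independently of the seed, and set

$$A_0=\bigcup_{i=1}^nS_{i,z_i},\qquad T=A_0\cup R.$$

Then $|T|=f$. Fix $z$ for the moment. By (1),

$$\frac{\mathrm E\,\hat a(A_0,T)}{|A_0|}\ge1-\sqrt{\frac{f}{nwk}}\ge1-\sqrt{\frac2k}.$$

Form a random chain $A_0\supset A_1\supset\dots\supset A_J$, independently of the seed. To obtain $A_j$, place the $n_{j-1}$ blocks of $A_{j-1}$ on a circle and take a uniformly random arc of $n_j$ blocks. When all ratios equal $r$, divide the blocks into $r$ equal groups instead, and take a uniformly random group.

In either case, all blocks survive a step with the same probability. So $A_J$ is a uniformly random block of $A_0$. Applying Lemma 4 at each step, conditionally on $A_{j-1}$, gives

$$\frac1n\sum_{i=1}^n\frac{\mathrm E\,\hat a(S_{i,z_i},T)}{w}\ge\alpha.$$

By (2), $\hat a(S_{i,z_i},T)\le w$. Averaging over $z$, we obtain

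$$\frac1n\sum_{i=1}^n\Pr\big(\hat a(S_{i,z_i},T)>0\big)\ge\alpha.\tag{6}$$

For $c\ne z_i$, the block $S_{i,c}$ is disjoint from $T$, so $\hat a(S_{i,c},T)=0$ with probability one.

A decoder holding $K(T)$ and $\omega$ can sketch every block and compute all these estimates. Whenever one is positive, it learns the corresponding $z_i$. Each remaining coordinate has conditional entropy at most $\log_2q$. By (6) and subadditivity of entropy,

$$H(z\mid K(T),\omega)\le(1-\alpha)\,n\log_2q.$$

Since sketches are prefix-free,

$$s(f)\ge H(K(T)\mid\omega)\ge I(z;K(T)\mid\omega)\ge\alpha n\log_2q.\qquad∎$$

### 5.3 How Many Samples Are Necessary?

*Proof of Theorem 1.* Part (b) is Lemma 5 with $n_j=r^{J-j}$.

For part (a), note that a step with ratio $y$ lowers the logarithm of the frequency by $\ln y$ and costs $\sqrt{y/k}$. The quotient $\ln y/\sqrt y$ has its maximum, $2/e$, at $y=e^2$. We therefore take $n_j=\lceil n_{j-1}/e^2\rceil$ until the sequence reaches 1. Then $2\le n_{j-1}/n_j\le e^2$, so each step costs at most $e/\sqrt k=2/L$.

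To count the steps, observe that $n_j<ne^{-2j}+(1-e^{-2})^{-1}<ne^{-2j}+2$. If $J\ge2$, then $n_{J-2}\ge8$, since otherwise $n_{J-1}$ would already be 1. Thus $ne^{-2(J-2)}>6$, which gives $2J\le\ln n+2.3$. This inequality also holds when $J\le1$. Finally, $\sqrt{2/k}<1.1/L$, so $\alpha\ge1-(\ln n+4)/L$. ∎

Part (b) gives an exponent for each fixed order of consistency. Suppose $k\ge4r$ and $r^{\sqrt{k/r}}\le f\le D$, and take $J=\lfloor\sqrt{k/r}\rfloor-2$. The factor in parentheses is at least $\sqrt{r/k}$, so

$$s(f)\ge\frac{1}{r^{5/2}\sqrt k}\,\exp\Big(\frac{\ln r}{\sqrt r}\sqrt k\Big)\log_2\lfloor D/f\rfloor.\tag{7}$$

For four words ($r=2$), the coefficient of $\sqrt k$ exceeds $0.49$. For nine words ($r=7$), it exceeds $0.7354$, while $2/e<0.7358$. Nine words thus account for nearly the whole exponent.

The four-word entries in Table 1 use $r=2$, with $J=20$ and $J=23$. The twelve-word entries use $r=10$ and $J=7$.

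## 6 A Consistent Sketch

### 6.1 Construction

Let $k\ge64$ and set

$$\Lambda=\frac2e\cdot\frac{k}{\sqrt k-3},\qquad \ell(f)=\Big(\ln\frac f{k^2}\Big)_+,\qquad p(t)=\min(1,e^{-t}).$$

Then

$$\frac{2}{e\Lambda}+\frac3k=\frac1{\sqrt k},\qquad L\le\Lambda\le L+4.\tag{8}$$

The seed assigns independent uniform numbers $u_j,v_j\in[0,1]$ to each document $j$. The document has its own grid $G_j=\Lambda(v_j+\mathbb Z)$. Let $t_j(f)$ be the largest point of $G_j$ not exceeding $\ell(f)$. It is uniform on $(\ell(f)-\Lambda,\ell(f)]$.

**Sketch.** A word of frequency $f$ keeps the posting $j$ when $u_j\le p(t_j(f))$.

**Estimator.** We place all words in one synthetic corpus. For every $j$ and every $t\in G_j$, create a separate interval of length $1/p(t)$, called the *slot* $(j,t)$. For a word of frequency $f$, let

$$M=\sum_{j\text{ kept}}\frac1{p(t_j(f))},\qquad\sigma=\min(1,f/M),$$

with $\sigma=1$ if $M=0$. The set $\hat P$ consists of:

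1. the initial fraction $\sigma$ of the slot $(j,t_j(f))$, for each kept posting $j$;
2. an interval of length $f-\sigma M\ge0$, used by no other word.

Thus $\mu(\hat P)=f$. For any query, report the contingency table of the sets $\hat P_i$, filling in the last cell to make the total $D$.

Each set is built from its own word's sketch and frequency, together with the seed. It does not depend on the query. The tables therefore agree on shared words, and (2) holds for every $m$.

### 6.2 Bias and Variance

Consider $m\ge2$ words. Let $x=|\bigcap_iP_i|$, $F=\max_if_i$ and $\underline\sigma=\min_i\sigma_i$. The estimate of $x$ is

$$\hat x=\underline\sigma\,Y,\qquad Y=\sum_{j\in\bigcap_iP_i}Z_j,$$

where the variables

$$Z_j=\mathbf 1\{t_j(f_1)=\dots=t_j(f_m)\}\,\frac{\mathbf 1\{u_j\le p(t_j(F))\}}{p(t_j(F))}$$

are independent. If $x=0$, then $\hat x=0$. Assume $x\ge1$.

*Bias of $Y$.* Let $\Delta=\ell(F)-\ell(\min_if_i)$, so that $\Delta\le\ln(F/x)$. The points $t_j(f_i)$ coincide exactly when $G_j$ misses a given interval of length $\Delta$. Hence $\mathrm EZ_j=(1-\Delta/\Lambda)_+$. Using $\ln y\le2\sqrt y/e$,

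$$|\mathrm EY-x|\le\frac{x\ln(F/x)}{\Lambda}\le\frac{2}{e\Lambda}\sqrt{xF}.\tag{9}$$

The extremal ratio is again $e^2$, which is why the two bounds meet.

*Variance of $Y$.* If $F\le k^2$, then every $\ell(f_i)$ is zero and $Z_j=1$. Otherwise $\mathrm EZ_j^2\le e^{\ell(F)}=F/k^2$. In both cases,

$$\operatorname{Var}Y\le xF/k^2.\tag{10}$$

*Matching the margins.* The same calculation for a single word gives $\mathrm EM_i=f_i$ and $\operatorname{Var}M_i\le f_i^2/k^2$. Since $1-\sigma_i\le|M_i/f_i-1|$,

$$\mathrm E(1-\underline\sigma)^2\le\sum_i\mathrm E(1-\sigma_i)^2\le m/k^2.\tag{11}$$

Now $|\hat x-x|\le|Y-x|+(1-\underline\sigma)x$, and $x\le\sqrt{xF}$. Combining (8)–(11) by Minkowski's inequality,

$$\sqrt{\mathrm E(\hat x-x)^2}\le\Big(\frac2{e\Lambda}+\frac{1+\sqrt m}{k}\Big)\sqrt{xF}=\Big(\frac1{\sqrt k}+\frac{\sqrt m-2}{k}\Big)\sqrt{xF}.$$

For $m=2$ this proves (1). For general $m$ it proves the multi-way bound in Theorem 2.

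### 6.3 How Large Is the Sketch?

Write $\ell=\ell(f)$. A posting is kept with probability

$$\rho(f)=\frac1\Lambda\int_{\ell-\Lambda}^{\ell}p(t)\,dt.$$

The range $t\le0$ contributes $(\Lambda-\ell)_+$ to the integral, and the range $t>0$ contributes at most 1. By (8) and $\ell\ge\ln f-2\ln k$,

$$\rho(f)\le\frac{(\Lambda-\ell)_++1}{\Lambda}\le\Big(1-\frac{\ln f}L\Big)_++\frac{2\ln k+5}{L}.$$

Also $p(t)\le e^{-t}$ and $fe^{-\ell}\le k^2$, so

$$f\rho(f)\le fe^{\Lambda-\ell}/\Lambda\le k^2e^{L+4}/L.$$

It remains to encode the sample. The seed and $f$ determine the set of all documents with $u_j\le p(t_j(f))$. Suppose this set has $N$ elements, of which $\nu$ are in $P$. Write $\nu$ in unary, followed by the index of the subset. This prefix-free code uses at most

$$\nu+2+\log_2\binom N\nu\le\nu\log_2(2eN/\nu)+2$$

bits, where the first term on the right is zero for $\nu=0$. The right side is jointly concave in $(\nu,N)$. Since $\mathrm E\nu=f\rho(f)$ and $\mathrm EN=D\rho(f)$, Jensen's inequality gives $s(f)\le f\rho(f)\log_2(2eD/f)+2$. This completes the proof of Theorem 2. ∎

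*Proof of Corollary 3.* For (3), use Theorem 1(a) with $n=f$, together with $s^*(f)\ge0$ and the first bound on $\rho$ in Theorem 2.

For (4), we have $L>5$. Take $n=\lfloor e^{L-5}\rfloor\ge e^{L-6}$ in Theorem 1(a), and use the second bound on $\rho$. This gives

$$\frac{e^{L-6}}{L}\log_2\lfloor D/f\rfloor\ \le\ s^*(f)\ \le\ \frac{k^2e^{L+4}}{L}\log_2(2eD/f)+2.$$

For $f\le D/2$, both logarithms are within constant factors of $\log_2(D/f)$. ∎

## 7 Extension to Weaker Requirements

The sharp bound used exact margins, zero estimates for disjoint lists, and sketches computed one word at a time. It also required consistency with probability one. We now relax all four conditions.

An *indexer* reads the entire corpus and a random seed, and assigns a prefix-free sketch to each word. For words $V$ and $W$, the estimate $\hat a(V,W)$ is computed from their names, frequencies and sketches, and the seed. We allow $V=W$, in which case $\hat a(V,V)$ is the reported margin and need not equal $f_V$.

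**Theorem 6.** *Let $\varepsilon,\delta\ge0$ with $0<\varepsilon+\delta\le1/80$. Put $J=\lfloor1/(80(\varepsilon+\delta))\rfloor$ and $n=2^J$. Suppose that on every corpus with $2n$ documents and $2n^2+n$ words:*

1. *every sketch has expected length at most $s$;*
2. *$\mathrm E|\hat a(V,W)-a(V,W)|\le\varepsilon\max(f_V,f_W)$ for all words $V,W$;*
3. *for any four words, with probability at least $1-\delta$, their estimates are the one-way and two-way margins of a nonnegative table.*

*Then $s\ge n/16$. In particular, $s\ge 2^{1/(80(\varepsilon+\delta))}/32$.*

*Proof.* Label the documents $(i,c)$, with $1\le i\le n$ and $c\in\{0,1\}$. For each document, include a *leaf word* occurring only in it.

Draw $n$ independent uniform strings in $\{0,1\}^n$. For each such string $z$, include a *test word* $T$ with postings $\{(i,z_i):1\le i\le n\}$. For $y=z$ and for its complement $y=\bar z$, also include a word with postings $\{(i,y_i):i\in I\}$ for every dyadic interval $I$ of length at least two. With the leaf words, these form two binary trees of depth $J$ for each $z$. There are $2n+n(2n-1)$ words in all, and their frequencies do not depend on the strings.

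Fix the corpus and one test word $T$. For a node $A$ in either of its trees, let $g(A)$ be $\hat a(A,T)$ clipped to $[0,f_A]$. We claim that, if $A$ has children $B$ and $C$,

$$\mathrm E\,|g(A)-g(B)-g(C)|\le(9\varepsilon+\delta)f_A.\tag{12}$$

Write $\eta_{VW}=|\hat a(V,W)-a(V,W)|$. Suppose first that the estimates for $A,B,C,T$ are realized by sets. The function $\phi=\mathbf 1_{\hat A}-\mathbf 1_{\hat B}-\mathbf 1_{\hat C}$ is integer valued, so $|\phi|\le\phi^2$. This is the observation behind the hypermetric inequalities (Deza and Laurent, 1997). It gives

$$
\begin{aligned}
|\hat a(A,T)-\hat a(B,T)-\hat a(C,T)|&\le\int\phi^2\,d\mu\\
&=\hat a(A,A)+\hat a(B,B)+\hat a(C,C)\\
&\quad-2\hat a(A,B)-2\hat a(A,C)+2\hat a(B,C).
\end{aligned}
$$

The last expression vanishes for the true counts. It is therefore at most

$$\eta_{AA}+\eta_{BB}+\eta_{CC}+2(\eta_{AB}+\eta_{AC}+\eta_{BC}),$$

which has expectation at most $7\varepsilon f_A$ because $f_B=f_C=f_A/2$.

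On the same event, $0\le\hat a(V,T)\le f_V+\eta_{VV}$ for $V=A,B,C$. Clipping thus adds at most $\eta_{AA}+\eta_{BB}+\eta_{CC}$, which has expectation at most $2\varepsilon f_A$. Off this event, which happens with probability at most $\delta$, we still have $|g(A)-g(B)-g(C)|\le f_A$. This proves (12).

The frequencies of the internal nodes of a tree sum to $Jn$. The two roots meet $T$ in $n$ and $0$ documents, respectively, and $g$ estimates each count with expected error at most $\varepsilon n$. Let $X_i$ and $Y_i$ be the values of $g$ at the leaves $(i,z_i)$ and $(i,1-z_i)$. Summing (12) over both trees,

$$\mathrm E\sum_{i=1}^n(1-X_i+Y_i)\le2n\big(\varepsilon+J(9\varepsilon+\delta)\big)\le20J(\varepsilon+\delta)\,n\le\frac n4.$$

Guess $z_i$ by choosing, of the two leaves $(i,0)$ and $(i,1)$, the one with the larger value of $g$. The quantity $1-X_i+Y_i$ is nonnegative, and it is at least 1 whenever the guess is wrong. So the average error probability is at most $1/4$.

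We finish with a standard encoding argument, as used for metric compression by Indyk and Wagner (2017). The guesses for all $n^2$ random bits use only the seed and the sketches of the $2n$ leaf words and $n$ test words. By Fano's inequality and concavity of the binary entropy $h$,

$$3ns\ge\big(1-h(1/4)\big)n^2>\frac{3n^2}{16}.\qquad∎$$

Adding empty documents extends the bound to any $D\ge2n$.

Condition 2 is weak. It follows from (1) with $\varepsilon=k^{-1/2}$. With known margins, it also follows from expected absolute error $\varepsilon$ in the cosine, or $\varepsilon/2$ in the resemblance. The theorem therefore also limits any attempt to make random projections or minwise hashing consistent. For $\delta=0$, the exponent has the right order: Theorem 2 with $k=\lceil\varepsilon^{-2}\rceil$ meets conditions 2 and 3 with $2^{O(1/\varepsilon)}\log D$ bits.

## 8 Conclusion

When a pair is estimated from its own two sketches, the small samples of Li and Church cannot be combined with both worst-case accuracy and consistent tables. The optimal sampling rate becomes $(1-e\ln f/(2\sqrt k))_++o(1)$, and the sketch size levels off only at about $e^{2\sqrt k/e}$ IDs. Four words already force exponential growth.

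The bounds do not apply to a procedure that reads all sketches before answering, or that lets the estimate for a pair depend on the rest of the query. They also do not apply when only monotone hit counts are required. We have not determined the polynomial factor in (4), or the exact exponent for a fixed order of consistency. For four words, the coefficient of $\sqrt k$ lies between $\ln2/\sqrt2$ and $2/e$.
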